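\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\ve}{\varepsilon}
\newcommand{\MCV}{\mathrm{MCV}}
\newcommand{\MF}{\mathrm{MF}}
\newcommand{\WMF}{\mathrm{WMF}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\bfseries\Large Consistency of Prediction Weighted Maximum Frequency
Selection: A Short Proof and a Correction}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small\noindent
The weighted maximum frequency (WMF) procedure of Liu and Rao tunes the
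adaptive LASSO and adaptive Elastic-Net by combining bootstrap model
frequencies with cross-validation. Their main theorem compares
cross-validation errors across models and asserts selection consistency with a
diverging number $p$ of predictors. We give a short proof, built on one
deterministic inequality, that treats both estimators and both bootstrap
schemes together. In the original setting it yields the cross-validation
comparison and shows that WMF does not underfit. It yields consistency with no
added condition when $p$ is bounded. For diverging $p$ it needs added
conditions, chiefly normal errors and a nearly orthogonal design. Some
addition is unavoidable: we show that the consistency claim is false as
stated, even for an orthogonal design. A small change to the selection rule
restores consistency throughout the original setting.
\end{quotation}

\section{Introduction}

We work with the linear model
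\begin{equation}
y=X\beta+\ve,
\end{equation}
in which $X$ is a nonrandom $n\times p$ matrix with rows $x_i^T$ and the
errors are i.i.d. The true model is $\A=\{j:\beta_j\ne0\}$, of size $p_0$ with
$1\le p_0<p$. Both $p$ and $\beta$ may vary with $n$.

The adaptive LASSO \cite{zou} and adaptive Elastic-Net \cite{zz} recover $\A$
when the penalty is suitably chosen. That a good pilot estimator places $\A$
on the solution path was shown for the nonnegative garrote in \cite{yl}, and
for several two-step methods in growing dimension in \cite{zjl}.
Cross-validation alone does not locate $\A$, because it overfits
\cite{shao,zhang}. Resampling can help. Bach \cite{bach} showed that, at a
suitable penalty, the bootstrapped LASSO keeps the true variables and selects
the others erratically. Stability under sample splitting is used for tuning in
\cite{swf}, and is combined with prediction error in \cite{fws}.

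Liu and Rao \cite{lr} find the most frequent bootstrap model of each dimension
and weight its frequency by its cross-validation error. Their main result,
Theorem~3 of \cite{lr}, states that the model with the largest weighted
frequency equals $\A$ with probability tending to one. (Numbering refers to
the arXiv version.) We know of no other proof of it.

Our proof rests on one observation: \emph{no noise variable is active on the
path unless all true variables are}. This follows in a few lines from the
Karush--Kuhn--Tucker (KKT) conditions, simultaneously for all penalties. The
inequality behind it also controls the cross-validation fits, uniformly over
models. It replaces the separate analyses of the two bootstraps in \cite{lr},
the appeal to the risk bound of \cite{zz}, and the passage from penalties to
dimensions through \cite{zht}.

One must also show that no overfit model has frequency near one. This needs a
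lower bound on a probability. The proofs of Theorems~1 and~2 of \cite{lr} show
only that an upper bound fails to vanish, and the gap cannot be filled.

\smallskip
\emph{Example 1.} If $X^TX=nI$, variables enter a bootstrap path in decreasing
order of $|X_j^Ty^*|\,|\tilde\beta_j|^\gamma$, where $X_j$ is the $j$th column
and $\tilde\beta$ is the pilot. With normal errors the pilot values of the
noise variables have no large gaps, so resampling reorders them. With finite
variance only and $p\to\infty$, one noise variable can stand far above the
rest, and cross-validation can favor it too.
\smallskip

We therefore do not prove consistency in the generality claimed in \cite{lr}.
We disprove that claim and prove a corrected one. Section~\ref{s:boot} fixes
the estimators. Section~\ref{s:mf} treats the frequencies, and
Section~\ref{s:wmf} contains the main theorem and the counterexample. The
theorems are proved in Appendix~\ref{s:proofs}, which uses no result of
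\cite{lr}.

\section{Bootstrapping the adaptive estimators}\label{s:boot}

The pilot $\tilde\beta$ minimizes
\begin{equation}\label{e:pilot}
\|y-Xb\|^2+\lambda_2\|b\|^2+\lambda_1\|b\|_1 ,
\end{equation}
so it is a least squares, ridge or Elastic-Net estimator. With
$\omega_j=|\tilde\beta_j|^{-\gamma}$, the \emph{path} consists of the
minimizers, for $\lambda\ge0$, of
\begin{equation}\label{e:crit}
\|y-Xb\|^2+\lambda_2\|b\|^2+2\lambda\sum_j\omega_j|b_j| .
\end{equation}
A coordinate with $\omega_j=\infty$ is held at zero. The adaptive LASSO has
$\lambda_2=0$ in (\ref{e:crit}). Either minimizer may be multiplied by the
usual Elastic-Net factor $1+\lambda_2/n$, which does not change its support.

A bootstrap sample $(X^*,y^*)$ is drawn in one of two ways.

1. \emph{Pairs.} Draw $n$ of the pairs $(x_i,y_i)$ with replacement.

2. \emph{Residuals.} Put $X^*=X$ and $y^*=X\check\beta+\ve^*$. Here
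$\check\beta$ is a ridge estimator, and the $\ve_i^*$ are drawn with
replacement from its centered residuals.

The bootstrap path is obtained by putting $(X^*,y^*)$ into (\ref{e:crit}). As
in the proofs of \cite{lr}, the weights remain those of the original data. The
ridge parameters in (\ref{e:pilot}), (\ref{e:crit}) and $\check\beta$ may
differ or vanish. We write $\lambda_2$ for each, and conditions on $\lambda_2$
refer to the largest.

\section{The MF procedure and its asymptotic properties}\label{s:mf}

\begin{algorithm}[H]
1. Compute the paths of $B$ independent bootstrap samples\;
2. For each $j<p$, let each path nominate one of its supports of size $j$, if
it has any\;
3. Let $M_j$ be a model of size $j$ with the most nominations, let $\MF_j$ be
their number, and put $f_j=\MF_j/B$\;
\caption{Maximum frequency (MF) models}
\end{algorithm}

\medskip
The rule used in step 2 does not matter. We allow $B=\infty$, in which case
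$f_j$ is a bootstrap probability.

Let $s_1,\dots,s_K$ be a uniformly random partition of the observations into
folds of size $t=n/K$, with $K\ge2$ fixed. Let $\lambda_M$ be the penalty with
which model $M$ is fitted in cross-validation. Put $G=X^TX/n$; matrix norms
are spectral unless marked otherwise. The standing conditions are these.

\begin{itemize}
\item[(C1)] The eigenvalues of $G$ lie in a fixed interval $[d,D]$ with $d>0$.
\item[(C2)] $p=O(n^\varrho)$ with $0\le\varrho<1$ and
$\gamma>\varrho/(1-\varrho)$, and $\min_{j\in\A}|\beta_j|\ge\psi$ for a
constant $\psi>0$.
\item[(C3)] $\lambda_1=o(\sqrt n)$, $\lambda_2\|\beta\|=o(\sqrt{np_0})$,
$\max_{M\supseteq\A}\lambda_M=O_p(\sqrt n)$, and $B/\log p\to\infty$.
\item[(C4)] The error law is fixed, with mean $0$ and variance
$\sigma^2\in(0,\infty)$.
\item[(C5)] $\max_{i\le K}\|t^{-1}X_{s_i}^TX_{s_i}-G\|\to0$ in probability.
\end{itemize}

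\begin{remark}\label{r:cond}
These conditions spell out the setting of \cite{lr}. Conditions (C1), (C4) and
(C5) are their (A1), (A5) and (A6). Condition (C2) is their (A2) together with
their identifiability assumption (5.3), which is needed for the positive limit
in part~1 of their theorem. Condition (C3) covers the tuning in their proofs.
There all penalties are $o(\sqrt n)$, the risk bounds treat $\|\beta\|^2$ as
$O(p_0)$, and $B=\infty$. It also covers the choice of $\lambda_M$ as the
\emph{transition point} of dimension $|M|$, meaning the infimum of the
penalties at which the original path has that dimension; see (\ref{e:trans}).
\end{remark}

\begin{thm}\label{t:true}
Under (C1)--(C5), $P(M_{p_0}=\A)\to1$ and $f_{p_0}\to1$ in probability.
\end{thm}

The overfit dimensions need a further condition. Put
$\tau=(\lambda_1\sqrt p+\lambda_2\|\beta\|)/\sqrt n$, so that
$\tau=o(\sqrt p)$ by (C3).

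\begin{itemize}
\item[(C6)] Either $p$ is bounded or the errors are normal. Moreover
$\|G-I\|=O(p^{-1/2})$ and $p\tau\to0$. If pairs are resampled, then also
$p\sum_i\|x_i\|^4=o(n^2)$.
\end{itemize}

\begin{remark}\label{r:bdd}
\emph{For bounded $p$, condition (C6) is automatic.} Only its last clause
needs an argument. That clause follows from $\sum_i\|x_i\|^2\le nDp$ and the
bound
\begin{equation}\label{e:lev}
\max_i\|x_i\|^2=o(n),
\end{equation}
which holds under (C1)--(C5) for any $p$. To see this, exchange a longest row
$x$ with a shortest row $x'$. The law of the partition is unchanged. With
probability bounded away from zero, the exchange alters
$t^{-1}X_{s_1}^TX_{s_1}$ by $\pm(xx^T-x'x'^T)/t$. By (C5) this nonrandom
matrix tends to zero, and $\|x'\|^2\le Dp=o(n)$.
\end{remark}

\begin{thm}\label{t:over}
Under (C1)--(C6), for every $\pi>0$ there is $\delta>0$ such that
\[
\limsup_{n\to\infty}
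P\big(f_j>1-\delta\text{ for some }p_0<j<p\big)\le\pi .
\]
\end{thm}

\section{The WMF procedure}\label{s:wmf}

\subsection{Method and asymptotic properties}

Let $b_{i,M}$ be the estimator (\ref{e:crit}) with penalty $\lambda_M$,
restricted to model $M$ and computed without fold $s_i$. For a constant $c>0$
put
\[
\MCV_M=\frac1n\sum_{i=1}^K\|y_{s_i}-X_{s_i}b_{i,M}\|^2,\qquad
\WMF_j=f_j\exp\{-\MCV_{M_j}/(c\sigma^2)\}.
\]
This is the score of \cite{lr} up to a factor free of $j$. The procedure
selects $M_{r^*}$, where $r^*$ maximizes $\WMF_j$ over $1\le j<p$.

\begin{thm}\label{t:main}
Assume (C1)--(C5). The following hold for either estimator and either
bootstrap.
\begin{enumerate}
\item For nonrandom $\alpha\supseteq\A$,
$\MCV_\alpha=\|\ve\|^2/n+O_p(|\alpha|/n)$. Uniformly over all
$\alpha,\alpha'\supseteq\A$ and $\nu\not\supseteq\A$,
\[
|\MCV_\alpha-\MCV_{\alpha'}|=O_p(p/n),\qquad
\MCV_\nu-\MCV_\alpha\ge(d-o_p(1))\|\beta_{\nu^c}\|^2 .
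\]
\item $P(M_{r^*}\supseteq\A)\to1$, and $\WMF_{p_0}/\WMF_{r^*}\to1$ in
probability.
\item If $p$ is bounded, or more generally if (C6) holds, then
$P(M_{r^*}=\A)\to1$.
\end{enumerate}
\end{thm}

Part 1 contains part 1 of Theorem~3 of \cite{lr}, when their
$O_p((|\alpha|-|\alpha'|)/n)$ is read, as in their proof, as a difference of
two $O_p$ terms. The uniformity is needed because the $M_j$ depend on the
data. Part 3 is the corrected consistency claim.

Condition (C6) can be dropped if near ties are resolved in favor of the
smaller model. A tolerance of this kind is used, in the opposite direction, in
\cite{swf}.

\begin{corollary}\label{c:tol}
Assume (C1)--(C5) and fix $0<\kappa<1-\exp\{-d\psi^2/(c\sigma^2)\}$. Let
$\hat r$ be the least $j$ with $\WMF_j\ge(1-\kappa)\WMF_{r^*}$. Then
$P(M_{\hat r}=\A)\to1$.
\end{corollary}

\begin{proof}
By part 2 of Theorem~\ref{t:main}, $j=p_0$ qualifies with probability tending
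to one. By part 1 and Theorem~\ref{t:true},
$\WMF_j/\WMF_{p_0}\le\exp\{-d\psi^2/(c\sigma^2)\}+o_p(1)$ uniformly over
$j<p_0$, so no smaller $j$ does.
\end{proof}

\subsection{A counterexample}

\begin{thm}\label{t:counter}
Take the adaptive LASSO with $\gamma=2$ and $\lambda_1=\lambda_2=0$, the
residual bootstrap with $B/\log p\to\infty$, and $K=2$. Let $\lambda_M$ be any
value from $0$ to the transition point of dimension $|M|$, inclusive. There
are an error law and a sequence of designs with $G=I$, $p=\sqrt n$ and
$\beta=(1,0,\dots,0)^T$, satisfying (C1)--(C5), along which
\[
\liminf P(M_{r^*}\ne\A)\ge\frac1{4\sqrt e}.
\]
\end{thm}

This example satisfies (A1), (A2), (A5), (A6) and (5.3) of \cite{lr}, so it
contradicts part~2 of their Theorem~3.

\section{Discussion}

The behavior of WMF at and below the true dimension depends only on second
moments and eigenvalue bounds. Above the true dimension it depends on gaps
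among the pilot estimates of the noise variables, and second moments do not
control these gaps when $p$ diverges. We do not claim that (C6) is necessary.
In particular, we have not settled the unmodified rule for diverging $p$ with
normal errors and a general design, nor for the paired bootstrap under
(C1)--(C5) alone. Corollary~\ref{c:tol} applies in both cases.

\appendix
\section{Proofs}\label{s:proofs}

We write $P^*$ and $E^*$ for probability and expectation given the data. The
symbols $O_p$ and $o_p$, and the abbreviation w.h.p.\ (with probability
tending to one), refer to all sources of randomness together. We use
Hoeffding's inequality \cite{hoef}: a sum of $m$ independent variables, each
confined to an interval of length $L$, deviates from its mean by more than $x$
with probability at most $2e^{-2x^2/(mL^2)}$. The same holds for sampling
without replacement.

Fix $a=d/(2K)$. For an original, bootstrap or training sample $(X',y')$ put
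\[
H=\frac{X'^TX'+\lambda_2I}{n},\qquad
w=\frac{X'^T(y'-X'\beta)-\lambda_2\beta}{\sqrt n}.
\]
Note that $\lambda_2=o(\sqrt n)$, because $\|\beta\|\ge\psi\sqrt{p_0}$. Let
$b$ minimize (\ref{e:crit}) for this sample among vectors supported on a model
$M\supseteq\A$. Put $u=\sqrt n(b-\beta)$ and $\ell=\lambda/\sqrt n$. For
$j\in M$ with $\omega_j<\infty$, the KKT conditions are
\begin{equation}\label{e:kkt}
|w_j-(Hu)_j|\le\ell\omega_j,\qquad
w_j-(Hu)_j=\ell\omega_j\sgn(b_j)\quad\text{if }b_j\ne0 .
\end{equation}
Multiply $w_j-(Hu)_j$ by $u_j$ and sum over $M$. The terms with $j\notin\A$
are nonnegative, since $u_j=\sqrt n\,b_j$ there. The others add up to at least
$-\ell\|\omega_\A\|\|u\|$. Hence, whenever $H\succeq aI$,
\begin{equation}\label{e:basic}
a\|u\|\le\|w_M\|+\ell\|\omega_\A\| .
\end{equation}
This is a deterministic relative of Theorem 3.1 in \cite{zz}. Its advantage is
that the large weights of the noise variables do not appear.

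Put $\eta=\|\omega_\A\|\max_{j\notin\A}|\tilde\beta_j|^\gamma$. Call a sample
\emph{regular} if $\omega_\A$ is finite and
\[
H\succeq aI,\qquad \eta\|H\|\le a/2,\qquad 3\|w\|<a\psi\sqrt n .
\]

\begin{lemma}\label{l:path}
On the path of a regular sample, every solution whose support $M$ is not
contained in $\A$ satisfies $M\supset\A$ and $a\|u\|\le3\|w_M\|$. Moreover
$\A$ is the support on an interval of penalties. Thus $\A$ is the only support
of size $p_0$.
\end{lemma}

\begin{proof}
Suppose $b_j\ne0$ for some $j\notin\A$, and let $M$ be the union of $\A$ and
the support. By (\ref{e:kkt}),
\[
\ell\|\omega_\A\|\le\eta\,\ell\omega_j\le\eta(|w_j|+\|H\|\|u\|)
\le\tfrac12\|w_M\|+\tfrac a2\|u\| .
\]
Now (\ref{e:basic}) gives $a\|u\|\le3\|w_M\|$. So $\|b-\beta\|<\psi$, and all
variables in $\A$ are active.

Let $\lambda_0$ be the supremum of the penalties at which a noise variable is
active, or $0$ if there are none. It is finite, since $b=0$ for large
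$\lambda$. The path is continuous by strict convexity. Thus $a\|u\|\le3\|w\|$
also holds at $\lambda_0$; if $\lambda_0=0$, use (\ref{e:basic}) directly. At
$\lambda_0$ and just above it we therefore have $\|b-\beta\|<\psi$, and the
support is $\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:true}]
It suffices to show that a bootstrap sample is regular w.h.p. Markov's
inequality then shows that all but a fraction $o_p(1)$ of the samples are
regular, and these nominate $\A$ by Lemma~\ref{l:path}.

Let $\bar\beta$ be the least squares estimator and
$z=\sqrt n(\bar\beta-\beta)$. Then $E\|z\|^2\le\sigma^2p/d$, so
$\|\bar\beta\|=O_p(\|\beta\|)$. The minimizer of (\ref{e:pilot}) satisfies
\[
(X^TX+\lambda_2I)(\tilde\beta-\bar\beta)=-\lambda_2\bar\beta-\lambda_1e/2
\]
for some $e\in[-1,1]^p$. Hence, with or without the Elastic-Net factor,
\begin{equation}\label{e:close}
\sqrt n\,\|\tilde\beta-\bar\beta\|=O_p(\tau),
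\end{equation}
and likewise for $\check\beta$. So $\|\tilde\beta-\beta\|=O_p(\sqrt{p/n})$,
which gives
\[
\|\omega_\A\|=O_p(\sqrt{p_0}),\qquad
\eta=O_p\big(\sqrt p\,(p/n)^{\gamma/2}\big).
\]
By (C2), the last rate is at most a negative power of $n$.

Write $w=\mu+N$ with $\mu=E^*w$. For pairs, $\mu=Gz-\lambda_2\beta/\sqrt n$
and $E^*\|N\|^2\le n^{-1}\sum_i\|x_i\|^2\ve_i^2$. For residuals,
$\mu=\sqrt n\,G(\check\beta-\beta)-\lambda_2\beta/\sqrt n$ and
$E^*\|N\|^2\le n^{-1}\|y-X\check\beta\|^2\tr G$. In both cases
\begin{equation}\label{e:mu}
\|\mu-Gz\|=O_p(\tau),\qquad \|\mu\|+\|N\|=O_p(\sqrt p)=o_p(\sqrt n).
\end{equation}

It remains to check that $H\succeq aI$ and $\|H\|=O(\log n)$ w.h.p. For
residuals this is (C1). For pairs, some observation is drawn at least $m$
times with probability at most $n/m!$. Taking $m=\lceil\log n\rceil$ gives the
upper bound. Also, the number of distinct observations drawn is
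$(1-e^{-1}+o_p(1))n$, which exceeds $t$ w.h.p. Given that it does, a uniformly
chosen set of $t$ of them has the law of $s_1$, by symmetry. So (C5) gives
$H\succeq K^{-1}(d-o_p(1))I$.
\end{proof}

The same bounds make the original sample regular w.h.p. Its transition points
of dimension at least $p_0$ are then at most $\lambda_0$, and (\ref{e:kkt})
gives
\begin{equation}\label{e:trans}
\lambda_0/\sqrt n\le(1+3\|H\|/a)\,\|w\|
\max_{j\notin\A}|\tilde\beta_j|^\gamma=o_p(1),
\end{equation}
as claimed in Remark~\ref{r:cond}.

The next lemma finds, for each overfit model, an omitted noise variable that
is nearly as strong as an included one.

\begin{lemma}\label{l:gap}
Under (C1)--(C6) there is $L_n=O_p(1)$ for which the following holds w.h.p.
All weights are finite, and every $M\supsetneq\A$ with $|M|<p$ admits
$j\in M\setminus\A$ and $k\notin M$ such that $\theta=\omega_k/\omega_j$
satisfies
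\[
\theta\le L_n,\qquad \theta|\mu_j|\le|\mu_k|+L_n .
\]
\end{lemma}

\begin{proof}
All variable indices in this proof lie outside $\A$. Put
$v_j=\sqrt n|\tilde\beta_j|$ and $\chi(x)=x+\log x$. Let $\Delta$ be the
largest gap between consecutive ordered values of the $\chi(v_j)$. We first
show that $\Delta=O_p(1)$.

We have $1/\min_j|z_j|=O_p(p)$. For normal errors this follows from a union
bound, and for bounded $p$ from (\ref{e:lev}) and Lindeberg's theorem. By
(\ref{e:close}) and $p\tau\to0$, the $v_j$ are positive w.h.p., and
$\max_j|\chi(v_j)-\chi(|z_j|)|=o_p(1)$. So we may replace $v_j$ by $|z_j|$. If
$p$ is bounded, every $\chi(|z_j|)$ is $O_p(1)$, and hence so is $\Delta$.

For normal errors $z\sim N(0,\sigma^2G^{-1})$. The Kullback--Leibler
divergence of this law from $P_0=N(0,\sigma^2I)$ is
$\mathrm{KL}=O(p\|G-I\|^2)=O(1)$. Any event $E$ satisfies
$P(E)\log(1/P_0(E))\le\mathrm{KL}+\log2$, so it suffices to work under $P_0$.
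There the $U_j=F(|z_j|)$ are i.i.d.\ uniform, with $F$ the half-normal
distribution function. Their order statistics satisfy
$P_0(U_{(i+1)}>e^xU_{(i)})=e^{-ix}$, and so do those of the $1-U_j$. The
largest gap among the $\log\{U_j/(1-U_j)\}$ thus exceeds $2x$ with probability
at most $2/(e^x-1)$. Finally, $\chi$ is a Lipschitz function of
$\log\{F/(1-F)\}$, because $\chi'F(1-F)/F'$ is bounded on $(0,\infty)$. Hence
$\Delta=O_p(1)$.

Given $M$, choose $j\in M\setminus\A$ with the least $v_j$ and $k\notin M$
with the greatest $v_k$. Either $v_j\le v_k$, or the two values are
consecutive. Therefore $\theta=(v_j/v_k)^\gamma\le e^{\gamma\Delta}$ and, by
the mean value theorem,
\[
\theta v_j-v_k=(v_j^{1+\gamma}-v_k^{1+\gamma})/v_k^\gamma
\le(1+\gamma)\theta\Delta .
\]
To finish, note that
$\max_j\big||\mu_j|-v_j\big|\le\|G-I\|\|z\|+O_p(\tau)=O_p(1)$ by
(\ref{e:close}) and (\ref{e:mu}).
\end{proof}

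For $j\ne k$ put $V_k=(G^{-1}N)_k$ and
$Q_{jk}=(N_j^2+\|N_{-k}\|^2/p)^{1/2}$, where $N_{-k}$ omits coordinate $k$.

\begin{lemma}\label{l:clt}
Under (C1)--(C6), for every $C>0$ there is $\delta_0>0$ such that w.h.p.
\[
P^*\{\varsigma V_k>C(1+Q_{jk})\}\ge\delta_0
\quad\text{for all }j\ne k\text{ and }\varsigma=\pm1 .
\]
\end{lemma}

\begin{proof}
Given the data, $N=\sum_iZ_i$ is a sum of independent centered vectors. We
first check the conditions for the usual bootstrap normal approximation
(compare \cite{freedman}): for each $h>0$, in probability,
\begin{equation}\label{e:lind}
\|\Cov^*N-\sigma^2G\|\to0,\qquad
\sup_{\|e\|=1}\sum_iE^*\big[(e^TZ_i)^2;\,|e^TZ_i|>h\big]\to0 .
\end{equation}

For residuals, $Z_i=x_i\ve_i^*/\sqrt n$. The centered residuals $\hat\ve$
satisfy $\|\hat\ve-\ve\|^2/n=o_p(1)$, because $\check\beta$ is consistent. By
the law of large numbers, $E^*\ve_1^{*2}\to\sigma^2$, and
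$E^*[\ve_1^{*2};|\ve_1^*|>T_n]\to0$ whenever $T_n\to\infty$. With
(\ref{e:lev}) this gives (\ref{e:lind}).

For pairs, $\sqrt n\,Z_i$ is a centered draw from the vectors
$x_1\ve_1,\dots,x_n\ve_n$, whose mean has norm $o_p(1)$. It suffices that
\[
\Big\|\frac1n\sum_ix_ix_i^T(\ve_i^2-\sigma^2)\Big\|_F^2=o_p(1),\qquad
\frac1{n^2}\max_i\|x_i\ve_i\|^4=o_p(1).
\]
If $E\ve_1^4<\infty$, both quantities have expectation
$O(n^{-2}\sum_i\|x_i\|^4)=o(1)$. Otherwise $p$ is bounded, and we apply the
same bound to the errors truncated at a level $T$. The discarded part of
$n^{-1}\sum_i\|x_i\|^2\ve_i^2$ has mean at most $DpE[\ve_1^2;|\ve_1|>T]$,
which is arbitrarily small for large $T$.

Now pass to a subsequence on which (\ref{e:lind}) holds almost surely, and
take any sequence of indices $l\ne k$. Since $(G^{-1}G)_{kl}=0$, Lindeberg's
theorem makes $V_k$ and $N_l$ asymptotically independent normal variables.
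Their variances are asymptotically at least $\sigma^2/D$ and at most
$\sigma^2D$, respectively. The second moments converge as well, so $N_l^2$ is
uniformly integrable. Let $x=C(1+3\sigma\sqrt D)$ and
$E=\{\varsigma V_k>x\}$. As the indices were arbitrary, we obtain uniformly in
$k$, $l\ne k$ and $\varsigma$
\[
P^*(E)\ge1-\Phi(x\sqrt D/\sigma)-o_p(1),\qquad
E^*(N_l^2\mid E)\le\sigma^2D+o_p(1).
\]
Hence $E^*(Q_{jk}^2\mid E)\le2\sigma^2D+o_p(1)$. By Markov's inequality,
w.h.p.\ $P^*(Q_{jk}\le3\sigma\sqrt D\mid E)\ge1/2$ for all $j,k,\varsigma$.
Take $\delta_0=\{1-\Phi(x\sqrt D/\sigma)\}/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:over}]
For pairs,
$E^*\|X^{*T}X^*/n-G\|_F^2\le n^{-2}\sum_i\|x_i\|^4=o(1/p)$. So for either
bootstrap there is a constant $C_0$ such that all but a fraction $o_p(1)$ of
the samples are regular and satisfy $\|H-I\|\le C_0/\sqrt p$. Choose a
constant $L$ so that $L_n\le L$ and $\|\mu\|\le L\sqrt p$ with probability at
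least $1-\pi$ for large $n$, and work on that event.

Let $p_0<|M|<p$, and suppose that $M$ is a support on the path of such a
sample. Then $M\supset\A$ by Lemma~\ref{l:path}. Take $j,k$ from
Lemma~\ref{l:gap}; they depend only on $M$ and the original data. By
Lemma~\ref{l:path},
\[
R:=\|(H-I)u\|\le(3C_0/a)\,(L+\|N_{-k}\|/\sqrt p).
\]
Since $u_j$ has the sign of $b_j$ and $u_k=0$, the KKT conditions of the
unrestricted problem give $\ell\omega_j\le|w_j|+R$ and
$|w_k|\le\ell\omega_k+R$. Eliminating the penalty,
\[
|w_k|\le\theta|w_j|+(1+\theta)R .
\]
Choose $\varsigma=\pm1$ with $\varsigma\mu_k=|\mu_k|$. Lemma~\ref{l:gap} turns
the last inequality into $\varsigma N_k\le L+L|N_j|+(1+L)R$. Further,
$0<(G^{-1})_{kk}\le1/d$ and
\[
|V_k-(G^{-1})_{kk}N_k|\le\|G^{-1}-I\|\,\|N_{-k}\|=O(p^{-1/2})\|N_{-k}\| .
\]
Therefore $\varsigma V_k\le C(1+Q_{jk})$, with a constant $C$ free of $M$
and $n$.

There are at most $2p^2$ inequalities of this form. By Lemma~\ref{l:clt} and
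Hoeffding's inequality, each fails in at least a fraction $\delta_0/2$ of the
samples, except with probability at most $4p^2e^{-B\delta_0^2/2}+o(1)\to0$. So
every such $M$ has frequency at most $1-\delta_0/2+o_p(1)$, uniformly in $M$.
Take $\delta=\delta_0/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $u_i=\sqrt n(b_{i,M}-\beta)$ and
$g_M=\max_i\|X_{s_i,M}^T\ve_{s_i}\|/\sqrt n$. Then $Eg_M^2\le\sigma^2D|M|$ for
nonrandom $M$. Every $g_M$ is at most its value $g=O_p(\sqrt p)$ for the full
model. Expanding the square, as in \cite{lr}, gives
\begin{equation}\label{e:cv}
n\,\MCV_M-\|\ve\|^2=\sum_{i=1}^K
\Big\{\frac{\|X_{s_i}u_i\|^2}{n}
-\frac{2u_i^TX_{s_i}^T\ve_{s_i}}{\sqrt n}\Big\}.
\end{equation}

Let $M\supseteq\A$. By (C5), inequality (\ref{e:basic}) applies to every
training sample w.h.p. It gives $\|u_i\|=O_p(1)(g_M+\sqrt{p_0})$ uniformly in
$M$. The Elastic-Net factor changes $u_i$ only by
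$O(\lambda_2/n)(\sqrt n\|\beta\|+\|u_i\|)$, which preserves this bound. So
(\ref{e:cv}) is $O_p(1)(g_M^2+p_0)$, uniformly in $M$.

If $M\not\supseteq\A$, then
$\|u_i\|\ge\sqrt n\|\beta_{M^c}\|\ge\psi\sqrt n$, whatever the fit. As
$g=o_p(\sqrt n)$, the $i$th term of (\ref{e:cv}) is at least
$(d/K-o_p(1))\|u_i\|^2$, uniformly in $M$. This proves part 1.

By Theorem~\ref{t:true}, w.h.p.
\[
1\le\frac{\WMF_{r^*}}{\WMF_{p_0}}
=\frac{f_{r^*}}{f_{p_0}}\cdot
\exp\Big\{\frac{\MCV_\A-\MCV_{M_{r^*}}}{c\sigma^2}\Big\}.
\]
Both factors are at most $1+o_p(1)$, by Theorem~\ref{t:true} and part 1. Hence
both tend to one. Convergence of the second forces $M_{r^*}\supseteq\A$
w.h.p., which proves part 2. Convergence of the first gives $f_{r^*}\to1$.
Under (C6), Theorem~\ref{t:over} then forces $r^*\le p_0$ w.h.p. Together with
Remark~\ref{r:bdd}, this proves part 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:counter}]
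Let $m_1=4$ and $m_{r+1}=2^{m_r}$. Let $\xi$ equal $m_r^{2/3}$ with
probability $m_r^{-3/2}$ for each $r$, and $0$ otherwise. Then
$E\xi^2=\sum_rm_r^{-1/6}<\infty$. Take $\ve_i=\xi_i-E\xi$, with independent
copies $\xi_i$ of $\xi$.

For $m=m_r$, arrange $n=m^2$ observations in $p=m$ cells of size $m$. Put
$x_{ij}=\sqrt m$ if observation $i$ lies in cell $j$, and $x_{ij}=0$
otherwise. Then $G=I$. By Hoeffding's inequality, w.h.p.\ each fold contains
$(1/2+o(1))m$ observations of every cell, which gives (C5). Condition (C2)
holds with $\varrho=1/2$, and (C3) holds by (\ref{e:trans}).

\emph{The data.} Put $\zeta=m^{2/3}$, and call observation $i$ a spike if
$\xi_i=\zeta$. A cell contains exactly two spikes with probability
$(1+o(1))/(2m)$, and more with probability $O(m^{-3/2})$. So the following
event $E$ has probability tending to $\frac12e^{-1/2}\cdot\frac12$: one cell
$k\ne1$ contains exactly two spikes, one in each fold, and every other cell
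contains at most one.

We intersect $E$ with the balance of the folds and with three more events that
hold w.h.p. First, there are at most $2\sqrt m$ spikes. Second, no $\xi_i$
exceeds $\zeta$, so that $\ve_i$ is $\zeta$ times the spike indicator plus
$\xi_i1\{\xi_i<\zeta\}-E\xi$. Third, these remainders sum to $o(\zeta)$ within
every cell and fold, uniformly. The third follows from Hoeffding's inequality
with deviation $\sqrt m\log^2m$, as the remainders are i.i.d., bounded by
$O(\log m)$, and have mean $O(m^{-5/6})$.

We now work on $E$. The cell totals $T_j$ of $y$ satisfy
\[
T_1=(1+o(1))m^{3/2},\qquad T_k=(2+o(1))\zeta,\qquad
\max_{j\ne1,k}|T_j|\le(1+o(1))\zeta .
\]

\emph{The frequencies.} Each residual is $\zeta$ times its spike indicator
plus a remainder of size $O(\log m)$. The residuals sum to zero, so these
remainders average $O(m^{-5/6})$. Some bootstrap cell receives six or more
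spike residuals with probability at most $m(2m^{-1/2})^6=O(m^{-2})$. Applying
Hoeffding's inequality to the remainders, we find that with $P^*$-probability
$1-O(m^{-2})$ all bootstrap totals satisfy
\[
-o(\zeta)\le T_j^*-T_j\le(5+o(1))\zeta .
\]
Variable $j$ is active exactly when $\lambda\omega_j<\sqrt m|T_j^*|$, so the
variables enter in decreasing order of $|T_j^*|T_j^2$. Variable $1$ enters
first. Variable $k$ enters second, since its value is at least
$(8-o(1))\zeta^3$ and the others are at most $(6+o(1))\zeta^3$. By Markov's
inequality, w.h.p.\ $M_1=\{1\}$ and $M_2=\{1,k\}$, and $f_2=1-O_p(m^{-2})$.

\emph{The weights.} The fits separate over cells, so only cells $1$ and $k$
distinguish the two models. Under either model, the squared prediction errors
in cell $1$ sum to its $\sum\ve_i^2$ plus $O_p(1)$, by the bound on
(\ref{e:cv}) for $M=\{1\}$.

In cell $k$, each fold has total $(1+o(1))\zeta$. Under $\{1,k\}$ the training
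total is soft-thresholded at $\lambda_{\{1,k\}}\omega_k/\sqrt m$. The penalty
is at most the one at which a third variable enters the original path, so this
threshold is at most
\[
\max_{j\ne1,k}|T_j|^3/T_k^2\le(1/4+o(1))\zeta .
\]
The prediction in cell $k$ is therefore $2\phi\zeta/m$, with
$3/4-o(1)\le\phi\le1+o(1)$. Compared with predicting zero, it lowers the
squared error of the test fold by
\[
\{2\phi(2-\phi)+o(1)\}\,\zeta^2/m\ge(15/8-o(1))\,m^{1/3}.
\]
Summing over both folds gives $\MCV_{\{1\}}-\MCV_{\{1,k\}}\ge3m^{-5/3}$
w.h.p. Hence, w.h.p.\ on $E$,
\[
\log\frac{\WMF_2}{\WMF_1}\ge\frac{3m^{-5/3}}{c\sigma^2}-O_p(m^{-2})>0 .
\]
So $r^*\ne1$, and $M_{r^*}\ne\A$.
\end{proof}

\end{document}
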